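\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\seq}{\Rightarrow}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newtheorem{lemma}{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem*{extthm}{Main Theorem for the Extended System}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Equivalence Theorem\\
for Stable Models of Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison, Lifschitz, and Truszczynski described an infinitary system of natural
deduction and an extension of it by four axiom schemas. They proved that
formulas equivalent in either system can replace each other in any set of
formulas without changing its stable models. We give a simpler proof for both
systems. It applies one lemma, modeled on the Aczel slash, twice. No derivation
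is transformed, and no satisfaction relation is defined besides the classical
one.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note gives a short proof of a theorem due to \citet{hlt15} on propositional
formulas with infinite conjunctions and disjunctions. Stable models of such
formulas were defined by \citet{tru12}, who extended the reduct of
\citet{fer05}.

Infinitary formulas arise in answer set programming when an aggregate is
grounded over an infinite Herbrand universe. The rule $q\leftarrow 1\{p(X)\}$,
for example, becomes $\bigl(\bigvee_t p(t)\bigr)\to q$, and we may wish to
replace this formula by $\bigwedge_t(p(t)\to q)$. The theorem guarantees that
such a replacement preserves stable models, whatever the rest of the program is,
provided that the equivalence of the two formulas is derivable in a certain
``basic'' system of natural deduction or in its ``extended'' version. For finite
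formulas, results of this kind go back to \citet{pea97}, \citet{lpv01}, and
\citet{fer05}.

We know of two earlier ways to prove the theorem. The original proof shows that
the reduct of a derivable sequent is again derivable (for the extended system,
in an auxiliary third system), and then appeals to classical soundness. The
other way goes through the infinitary logic of here-and-there of
\citet{hlpv17}. There one defines a satisfaction relation for pairs of
interpretations, proves that it is persistent and that deduction is sound for
it, and connects it with reducts by a further induction, as
\citet[Proposition~3]{fer11} does for finite formulas.

Our proof looks at three sets, for any interpretations $I$ and $J$:
\[
\{\text{all formulas}\}\ \supseteq\ \{F: I\models F\}\ \supseteq\
\{F: J\models F^I\}.
\]
The definition of satisfaction and the definition of the reduct turn out to say
the same thing: each set is related to the preceding one by the same three
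clauses. These clauses pass closure under deduction from a set to its subset.
The first set is trivially closed, hence so is the third, and the theorem
follows at once.

The clauses, and the argument that they preserve closure, come from proof
theory. They are those of the slash of \citet{acz68}, a variant of the slash of
\citet{kle62}, which is normally used to prove the disjunction property. What we
add is the observation that two applications of that argument give the theorem.
The idea of studying strong equivalence directly through the models of reducts
is found in the work of \citet{tur03} and \citet[Proposition~5]{fer11}.

Sections~\ref{sec:sm} and~\ref{sec:basic} recall the definitions. The theorem is
proved for the basic system in Section~\ref{sec:main}, where the three proofs
are also compared, and for the extended system in Section~\ref{sec:ext}. None of
the results cited above is used in the proofs.

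\section{Infinitary Formulas and Their Stable Models}\label{sec:sm}

The definitions in this section and the next are those of \citet{hlt15}.

Fix a set $\sigma$ of atoms. Let $\FF_0=\sigma$, and let $\FF_{i+1}$ consist of
the elements of $\FF_i$, the expressions $\HH^\land$ and $\HH^\lor$ with
$\HH\subseteq\FF_i$, and the expressions $F\to G$ with $F,G\in\FF_i$. A
\emph{formula} is an element of $\FF=\bigcup_{i\geq 0}\FF_i$, and a subset of
some $\FF_i$ is called \emph{bounded}. We use the usual notation
$\land,\lor,\bigwedge,\bigvee$ for conjunctions $\HH^\land$ and
disjunctions~$\HH^\lor$, and we write $\bot$ for $\emptyset^\lor$, $\neg F$ for
$F\to\bot$, and $F\leftrightarrow G$ for $(F\to G)\land(G\to F)$.

An \emph{interpretation} is a set $I\subseteq\sigma$. Satisfaction is classical:
$I\models p$ iff $p\in I$; $I\models\HH^\land$ iff $I$ satisfies all members of
$\HH$; $I\models\HH^\lor$ iff $I$ satisfies some member of $\HH$; and
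$I\models F\to G$ iff $I\not\models F$ or $I\models G$.

The \emph{reduct} $F^I$ is given by the recursion
\begin{align*}
p^I&=\begin{cases}p&\text{if }I\models p,\\ \bot&\text{otherwise,}\end{cases}
&
(F\to G)^I&=\begin{cases}F^I\to G^I&\text{if }I\models F\to G,\\
\bot&\text{otherwise,}\end{cases}\\[1ex]
(\HH^\land)^I&=(\HH^I)^\land, & (\HH^\lor)^I&=(\HH^I)^\lor,
\end{align*}
where $\HH^I=\{H^I:H\in\HH\}$. For any set $\HH$ of formulas, bounded or not,
$I$ is a \emph{stable model} of $\HH$ if $I$ satisfies all members of $\HH^I$
and no proper subset of $I$ does.

\section{The Basic System of Natural Deduction}\label{sec:basic}

A \emph{sequent} $\Gamma\seq F$ consists of a finite set $\Gamma$ of formulas,
its \emph{assumptions}, and a formula $F$. When $\Gamma$ is empty, the sequent
is identified with $F$. The \emph{basic system} has the axioms $F\seq F$ and the
following rules, in which $\HH$ is bounded:
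\begin{gather*}
(\land I)\ \frac{\Gamma\seq H\ \text{ for all }H\in\HH}{\Gamma\seq\HH^\land}
\qquad
(\land E)\ \frac{\Gamma\seq\HH^\land}{\Gamma\seq H}\ \ (H\in\HH)\\[1.5ex]
(\lor I)\ \frac{\Gamma\seq H}{\Gamma\seq\HH^\lor}\ \ (H\in\HH)
\qquad
(\lor E)\ \frac{\Gamma\seq\HH^\lor\qquad\Delta,H\seq F\ \text{ for all }H\in\HH}
{\Gamma,\Delta\seq F}\\[1.5ex]
({\to}I)\ \frac{\Gamma,F\seq G}{\Gamma\seq F\to G}
\qquad
({\to}E)\ \frac{\Gamma\seq F\qquad\Delta\seq F\to G}{\Gamma,\Delta\seq G}
\qquad
(W)\ \frac{\Gamma\seq F}{\Gamma,\Delta\seq F}
\end{gather*}
Its \emph{theorems} form the least set of sequents that contains the axioms and
is closed under the rules. Formulas $F$ and $G$ are \emph{equivalent} in the
system if $F\leftrightarrow G$ is a theorem.

\section{The Basic System and Stable Models}\label{sec:main}

\begin{mainthm}[\citealp{hlt15}]
Let $\HH$ be any set of formulas.
\begin{itemize}
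\item[(a)] If a formula $F$ is a theorem of the basic system, then the stable
models of $\HH\cup\{F\}$ and of $\HH$ coincide.
\item[(b)] If $F$ and $G$ are equivalent in the basic system, then the stable
models of $\HH\cup\{F\}$ and of $\HH\cup\{G\}$ coincide.
\end{itemize}
\end{mainthm}

\begin{lemma}\label{l:incl}
For any formula $F$ and interpretations $I,J$, if $J\models F^I$ then
$I\models F$.
\end{lemma}

\begin{proof}
By induction on $F$. An atom or an implication that $I$ does not satisfy has the
reduct $\bot$, so in these two cases the claim is immediate. If $F$ is
$\HH^\land$ (respectively, $\HH^\lor$), then $J\models H^I$ for all (some)
$H\in\HH$, and hence $I\models H$ for all (some) $H\in\HH$.
\end{proof}

A set $S$ of formulas \emph{respects} a sequent $\Gamma\seq F$ if
$\Gamma\subseteq S$ implies $F\in S$. It is \emph{closed} if it respects all
theorems. We say that $S$ \emph{refines} a set $T$ of formulas if $S\subseteq T$
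and, for all bounded $\HH$ and all formulas $F,G$,
\begin{itemize}
\item[(i)] $\HH^\land\in S$ iff all members of $\HH$ belong to $S$;
\item[(ii)] $\HH^\lor\in S$ iff some member of $\HH$ belongs to $S$;
\item[(iii)] $(F\to G)\in S$ iff $(F\to G)\in T$ and ($F\notin S$ or $G\in S$).
\end{itemize}

\begin{lemma}\label{l:slash}
If $S$ refines a closed set $T$, then $S$ is closed.
\end{lemma}

\begin{proof}
By induction on theorems. Every set respects $F\seq F$. Take an application of a
rule whose premises are theorems respected by $S$, and suppose that the
assumptions of its conclusion belong to $S$.

For $(\land I)$, $(\land E)$, $(\lor I)$, $({\to}E)$, and $(W)$, the premises
have no further assumptions, so their right-hand sides belong to $S$. By
(i)--(iii), so does the right-hand side of the conclusion.

For $(\lor E)$, the first premise and (ii) give some $H\in\HH\cap S$. Then the
premise $\Delta,H\seq F$ gives $F\in S$.

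For $({\to}I)$, the premise shows that $F\notin S$ or $G\in S$. The conclusion
$\Gamma\seq F\to G$ is itself a theorem, and $\Gamma\subseteq S\subseteq T$, so
$(F\to G)\in T$ because $T$ is closed. By~(iii), $(F\to G)\in S$.
\end{proof}

\begin{proof}[Proof of Main Theorem]
For any interpretations $I$ and $J$, let
\[
T_I=\{F: I\models F\},\qquad T_{I,J}=\{F: J\models F^I\}.
\]
By the definition of satisfaction, $T_I$ refines the set $\FF$ of all formulas.
Also $T_{I,J}$ refines $T_I$: the inclusion is Lemma~\ref{l:incl}; (i) and (ii)
hold because the reduct is formed termwise; and (iii) holds because, by the
definition of the reduct,
\[
J\models(F\to G)^I\quad\text{iff}\quad
I\models F\to G\ \text{ and }\ J\models F^I\to G^I.
\]
Since $\FF$ is trivially closed, two applications of Lemma~\ref{l:slash} show
that $T_{I,J}$ is closed.

In case (a), it follows that $F\in T_{I,J}$. Thus every $J$ satisfies $F^I$. In
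case (b), it follows that $(F\leftrightarrow G)\in T_{I,J}$. Thus, by (i) and
(iii), $J$ satisfies $F^I$ iff it satisfies $G^I$. In either case, for every
$I$, the reducts of the two sets being compared are satisfied by the same
interpretations. So $I$ is a stable model of both sets or of neither.
\end{proof}

\begin{remark}
The proof by \citet{hlt15} rests on four inductions. Two are on formulas:
$I\models F^I$ iff $I\models F$; and $F^I\seq\bot$ is a theorem when
$I\not\models F$. Two are on theorems: theorems are classically valid; and
reducts of theorems are theorems. The last of these splits each implication rule
into cases according to what $I$ satisfies. The proof above has one induction of
each kind and no such case distinction. Lemma~\ref{l:incl} is a semantic form of
the second of those four facts, and Lemma~\ref{l:slash} is the usual check of
classical soundness with one sentence added to the case of $({\to}I)$.
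\end{remark}

\begin{remark}
For $J\subseteq I$, the set $T_{I,J}$ is known to consist of the formulas
satisfied by $\langle J,I\rangle$ in the logic of here-and-there. From that
point of view, Lemma~\ref{l:incl} corresponds to persistence and
Lemma~\ref{l:slash} to soundness. But a proof through that logic must also
define its satisfaction relation and prove this description of $T_{I,J}$, by an
induction over all connectives that itself uses persistence. Neither step is
needed here, nor is the condition $J\subseteq I$. There is also no separate
argument for the world ``there,'' since classical soundness is just the first
application of Lemma~\ref{l:slash}.
\end{remark}

\section{The Extended System and Stable Models}\label{sec:ext}

The \emph{extended system} of \citet{hlt15} adds to the basic system the axiom
schema of \citet{hos66},
\begin{equation}\label{hosoi}
F\lor(F\to G)\lor\neg G,
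\end{equation}
and the schemas
\begin{gather}
\neg\bigwedge_{F\in\HH}F\ \to\ \bigvee_{F\in\HH}\neg F,\label{dem}\\
\Bigl(\bigwedge_{\alpha\in A}\ \bigvee_{F\in\HH_\alpha}F\Bigr)\ \to\
\Bigl(\bigvee_{(F_\alpha)}\ \bigwedge_{\alpha\in A}F_\alpha\Bigr),\label{d1}\\
\Bigl(\bigwedge_{(F_\alpha)}\ \bigvee_{\alpha\in A}F_\alpha\Bigr)\ \to\
\Bigl(\bigvee_{\alpha\in A}\ \bigwedge_{F\in\HH_\alpha}F\Bigr).\label{d2}
\end{gather}
Here $\HH$ is bounded, $(\HH_\alpha)_{\alpha\in A}$ is a non-empty family of
sets with bounded union, and $(F_\alpha)$ ranges over
$\prod_{\alpha\in A}\HH_\alpha$. There are no new rules, so only the new axioms
need to be examined.

\begin{lemma}\label{l:ax}
For any interpretations $I,J$, all formulas \eqref{hosoi}--\eqref{d2} belong
both to $T_I$ and to $T_{I,J}$.
\end{lemma}

\begin{proof}
Let $S$ be either of the two sets. Then $S$ refines $T_I$ (that $T_I$ refines
itself is clear from the definition of satisfaction). By the inclusion
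$S\subseteq T_I$ and~(iii),
\begin{equation}\label{neg}
\neg F\in S\quad\text{iff}\quad I\not\models F.
\end{equation}

If $I\not\models G$, then $\neg G\in S$. Otherwise $(F\to G)\in T_I$, so by
(iii) $F\in S$ or $(F\to G)\in S$. Hence, by (ii), $S$ contains~\eqref{hosoi}.

Next we check, using (i) and (ii), that if $S$ contains the antecedent of one of
the implications \eqref{dem}--\eqref{d2}, then it contains the consequent.
\begin{itemize}
\item If $S$ contains the antecedent of \eqref{dem}, then by \eqref{neg} there
is an $F\in\HH$ with $I\not\models F$, and $\neg F\in S$ for this $F$.
\item If $S$ contains the antecedent of \eqref{d1}, choose
$F_\alpha\in\HH_\alpha\cap S$ for every $\alpha$. Then
$\bigwedge_\alpha F_\alpha\in S$.
\item If $S$ does not contain the consequent of \eqref{d2}, choose
$F_\alpha\in\HH_\alpha\setminus S$ for every $\alpha$. Then
$\bigvee_\alpha F_\alpha\notin S$, so $S$ does not contain the antecedent.
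\end{itemize}
For $S=T_I$, this says that the three implications belong to $T_I$. For
$S=T_{I,J}$, it then shows by (iii) that they belong to $T_{I,J}$.
\end{proof}

\begin{extthm}[\citealp{hlt15}]
Assertions (a) and (b) of the Main Theorem hold with the extended system in
place of the basic system.
\end{extthm}

\begin{proof}
Let ``theorem'' and ``closed'' now refer to the extended system. The induction
in Lemma~\ref{l:slash} acquires \eqref{hosoi}--\eqref{d2} as additional base
cases and is otherwise unchanged. So that lemma remains true whenever $S$
contains these formulas. By Lemma~\ref{l:ax}, both $T_I$ and $T_{I,J}$ do, and
the proof of the Main Theorem applies word for word.
\end{proof}

\begin{example}
The law of the excluded middle passes the first of the two steps but not the
second. The formula $p\lor\neg p$ belongs to every $T_I$. Its reduct with
respect to $\{p\}$ is $p\lor\bot$, so it does not belong to
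$T_{\{p\},\emptyset}$. And assertion~(a) would indeed fail with this axiom:
$\{p\}$ is a stable model of $\{p\lor\neg p\}$, but not of the empty set of
formulas.
\end{example}

\section{Conclusion}

Passing from all formulas to those true in $I$, and from those to the formulas
whose reducts are true in $J$, are two instances of one construction. That
construction preserves closure under the basic system, and under the extended
system once its four additional schemas are checked. This gives both parts of
the theorem for both systems. The argument does not address the converse
problem of deriving every strong equivalence, which was solved by
\citet{hlpv17}.

\begin{thebibliography}{99}

\bibitem[Aczel(1968)]{acz68}
Aczel, P. 1968. Saturated intuitionistic theories. In \emph{Contributions to
Mathematical Logic}. North-Holland, 1--11.

\bibitem[Ferraris(2005)]{fer05}
Ferraris, P. 2005. Answer sets for propositional theories. In \emph{Proceedings
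of the International Conference on Logic Programming and Nonmonotonic
Reasoning}, 119--131.

\bibitem[Ferraris(2011)]{fer11}
Ferraris, P. 2011. Logic programs with propositional connectives and aggregates.
\emph{ACM Transactions on Computational Logic 12}, 4. Propositions are numbered
as in arXiv:0812.1462.

\bibitem[Harrison, Lifschitz, Pearce, and Valverde(2017)]{hlpv17}
Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A. 2017. Infinitary
equilibrium logic and strongly equivalent logic programs. \emph{Artificial
Intelligence 246}, 22--33. Preliminary version in \emph{Proceedings of LPNMR
2015}, 398--410.

\bibitem[Harrison, Lifschitz, and Truszczynski(2015)]{hlt15}
Harrison, A., Lifschitz, V., and Truszczynski, M. 2015. On equivalence of
infinitary formulas under the stable model semantics. \emph{Theory and Practice
of Logic Programming 15}, 1, 18--34. arXiv:1403.6689.

\bibitem[Hosoi(1966)]{hos66}
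Hosoi, T. 1966. The axiomatization of the intermediate propositional systems
$S_n$ of G\"odel. \emph{Journal of the Faculty of Science of the University of
Tokyo 13}, 183--187.

\bibitem[Kleene(1962)]{kle62}
Kleene, S.~C. 1962. Disjunction and existence under implication in elementary
intuitionistic formalisms. \emph{Journal of Symbolic Logic 27}, 11--18.

\bibitem[Lifschitz, Pearce, and Valverde(2001)]{lpv01}
Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic
programs. \emph{ACM Transactions on Computational Logic 2}, 526--541.

\bibitem[Pearce(1997)]{pea97}
Pearce, D. 1997. A new logical characterisation of stable models and answer
sets. In \emph{Non-Monotonic Extensions of Logic Programming}. Springer, 57--70.

\bibitem[Truszczynski(2012)]{tru12}
Truszczynski, M. 2012. Connecting first-order ASP and the logic FO(ID) through
reducts. In \emph{Correct Reasoning: Essays on Logic-Based AI in Honor of
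Vladimir Lifschitz}. Springer, 543--559.

\bibitem[Turner(2003)]{tur03}
Turner, H. 2003. Strong equivalence made easy: nested expressions and weight
constraints. \emph{Theory and Practice of Logic Programming 3}, 4--5, 609--622.

\end{thebibliography}

\end{document}
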